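# A Short Proof of the GMM Limit Theorem for Team Networks with Truncated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Xu (2025): the truncation-robust GMM estimator for team networks is consistent and asymptotically normal. Multiplied by the density of the data, each moment function is a directional derivative, so it has mean zero. One inequality for polynomials, uniform in the fixed effects, then supplies both the law of large numbers and the central limit theorem. The proof needs no moment recursion, no differencing of equations and no general GMM theory. The fixed effects may be unbounded, and the parameter space need not be compact.

## 1 Introduction

When unsuccessful projects go unrecorded, comparing team output with solo output gives a biased measure of the gain from collaboration. Xu (2025) corrects this bias in a linear production model with worker fixed effects and normal shocks. The estimator uses triplets, each made of one joint project and one solo project by each of its two workers. Theorem 1 of that paper states that the estimator is consistent and asymptotically normal.

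The original proof, the only one I know of, has three stages. The first derives a recursion for the moments of a truncated normal variable. The second writes the recursion for each project in a triplet, changes the conditioning, multiplies by cross products and subtracts to cancel the fixed effects. The third appeals to the general theory of Hansen (1982). That theory assumes stationary ergodic data, whereas the triplets have different distributions given the fixed effects.

I replace these stages with one identity and one inequality. The identity is an integration by parts in the direction orthogonal to the fixed effects, and it does the work of the first two stages in a single line. The inequality bounds the second moment of a non-negative polynomial of a triplet by a constant times its squared mean. It is enough for the third stage because the sample moments depend on the data through only eight averages. The remaining inputs are Chebyshev's inequality, Lyapunov's central limit theorem and the implicit function theorem. For identically distributed triplets, the inequality can be skipped as well.

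### 1.1 Literature Review

This paper builds on work on moment conditions under truncation. Amemiya (1973) bases an estimator on relations between truncated normal moments, and Honoré (1998) uses such relations to remove fixed effects from panel models. Honoré's Proposition 1.1 and Section 2.2 are the closest precursors of the moments that Xu (2025) constructs for the team model of Bonhomme (2021). The integration by parts used here is the identity of Stein (1981). Fischer, Gaunt and Swan (2023, Theorem 2.3) give its truncated multivariate form, with test functions that vanish on the boundary. What I add is the observation that Xu's moments are this identity in one particular direction.

The paper also draws on moment comparisons for polynomials. The inequality I need is a special case of results for log-concave measures by Bourgain (1991) and Carbery and Wright (2001); see also Bobkov and Götze (1998). For three truncated normal variables it follows from a rescaling, so I prove it directly. Obtaining a consistent root by local inversion is a classical device (Foutz, 1977), and the final linearization is standard (Newey and McFadden, 1994).

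Section 2 sets out the model and the results, and Section 3 offers closing comments. Appendix A contains the proof. Appendix B, which the proof does not use, shows by example that two broader readings of the theorem are false.

## 2 The Model

### 2.1 Team Production Model

Worker $i$ has a fixed effect $\alpha_i\in\mathbb R$. The parameter is $\theta=(\lambda,\sigma)'\in\Theta=\mathbb R\times(0,\infty)$, with true value $\theta_0=(\lambda_0,\sigma_0)'$. Project $\ell$ has latent outcome

$$
Y_\ell^*=\begin{cases}\alpha_i+\sigma_0U_\ell, & \text{if } i \text{ works alone},\\ \lambda_0(\alpha_i+\alpha_j)+\sigma_0U_\ell, & \text{if } i \text{ and } j \text{ work together}.\end{cases}
$$

The project is recorded, with $Y_\ell=Y_\ell^*$, exactly when $Y_\ell^*\ge0$.

**Assumption 1 (Normal shocks).** Given the fixed effects and the latent graph, the $U_\ell$ are independent standard normal variables.

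A triplet $W_b=(Y_{\ell_i},Y_{\ell_j},Y_{\ell_{ij}})'$ consists of a solo outcome of $i$, a solo outcome of $j$ and a joint outcome. As in Xu (2025), triplets are formed from recorded projects without regard to the values of their outcomes, and no project is used twice. Number them $b=1,2,\dots$, and let the sample $B$ consist of the first $n$.

I condition throughout on the fixed effects, the latent graph, the set of recorded projects and their grouping into triplets. Write $\mathbb E^\dagger$ and $\operatorname{Var}^\dagger$ for the conditional mean and variance. Under Assumption 1, the $W_b$ are then independent, with densities

$$
f_b(w)\propto\exp\left(-\frac{|w-\mu_b|^2}{2\sigma_0^2}\right)\ \text{ on }[0,\infty)^3,
\qquad
\mu_b=\big(\alpha_i,\ \alpha_j,\ \lambda_0(\alpha_i+\alpha_j)\big)'. \tag{2.1}
$$

### 2.2 Partially Observed Network

Let $w=(x,y,z)'$ and $P=xyz$. Xu's moment functions are

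$$
m_k(\theta,w)=P^k\big(z-\lambda(x+y)\big)+k\sigma^2P^{k-1}\big(\lambda(x+y)z-xy\big).
$$

With $v_\lambda=(-\lambda,-\lambda,1)'$, they take the form

$$
m_k(\theta,w)=v_\lambda'\big(wP^k-\sigma^2\nabla P^k\big). \tag{2.2}
$$

The fixed effects play no role in the next lemma because $v_{\lambda_0}'\mu_b=0$.

**Lemma 1.** *Under Assumption 1, $\mathbb E^\dagger[m_k(\theta_0,W_b)]=0$ for every $b$ and every integer $k\ge1$.*

The estimator uses $m=(m_1,m_2)'$. Expanding (2.2) separates the data from the parameter:

$$
m(\theta,w)=Q(w)h(\theta),\qquad h(\theta)=(1,\,-\lambda,\,-\sigma^2,\,\lambda\sigma^2)', \tag{2.3}
$$

where the $2\times4$ matrix $Q$ has $k$th row

$$
\big(zP^k,\ \ (x+y)P^k,\ \ \partial_zP^k,\ \ (\partial_x+\partial_y)P^k\big).
$$

The eight entries of $Q$ and the function $|m(\theta_0,\cdot)|^2$ are polynomials that are non-negative on $[0,\infty)^3$. One result handles all nine.

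**Proposition 1.** *Let Assumption 1 hold, and let $q$ be a polynomial that is non-negative on $[0,\infty)^3$. If $n^{-1}\sum_{b\le n}\mathbb E^\dagger[q(W_b)]$ has a finite limit, then*

$$
\frac1{n^2}\sum_{b\le n}\mathbb E^\dagger[q(W_b)^2]\to0.
$$

Define

$$
\hat g(\theta)=\frac1n\sum_{b\le n}m(\theta,W_b),\qquad
\hat\theta=\operatorname*{arg\,min}_{\theta\in\Theta}\ \hat g(\theta)'\hat g(\theta).
$$

Xu (2025) does not say which minimizer is meant when there are several. In that case I take the one with the smallest $\kappa(\theta)=|\lambda|+|\log\sigma|$, breaking any remaining tie lexicographically. Some rule is needed, since Example 1 in Appendix B shows that an arbitrary choice can be inconsistent.

The following is Xu's Theorem 1. As there, the covariance formula presupposes that $G$ and $V$ are nonsingular. Condition (iii) spells out the usual meaning of global identification.

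**Theorem 1.** *Suppose that:*

*(i) The shocks satisfy Assumption 1.*

*(ii) The following limits exist:*

$$
G=\lim_{n\to\infty}\frac1n\sum_{b\le n}\mathbb E^\dagger[\partial_\theta m(\theta_0,W_b)],\qquad
V=\lim_{n\to\infty}\frac1n\sum_{b\le n}\operatorname{Var}^\dagger\big(m(\theta_0,W_b)\big).
$$

*(iii) The parameter is globally identified: the population moment $g(\theta)=\lim_n\mathbb E^\dagger[\hat g(\theta)]$ is defined on $\Theta$ and is nonzero for $\theta\ne\theta_0$.*

*Then $\hat\theta$ exists with probability tending to one, $\hat\theta\to_p\theta_0$, and*

$$
\sqrt n\,(\hat\theta-\theta_0)\Longrightarrow N\big(0,\,(G'V^{-1}G)^{-1}\big).
$$

### 2.3 Extensions

The proof in Appendix A covers several variants of the statement. As there, write $\hat M=n^{-1}\sum_{b\le n}Q(W_b)$ and $M=\lim_n\mathbb E^\dagger[\hat M]$. Subscripts on these matrices and on $Q$ denote columns.

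#### 2.3.1 Other Minimizers

The rule based on $\kappa$ serves only to keep the estimator in a compact subset of $\Theta$. The conclusion therefore holds for every minimizer over a compact subset that has $\theta_0$ in its interior.

It also holds for every minimizer over all of $\Theta$ if $\det(M_1,M_2)$, $\det(M_3,M_4)$ and $\det(M_2,M_4)$ are nonzero. Indeed, a zero of $\hat g$ solves

$$
\det(\hat M_1-\sigma^2\hat M_3,\ \hat M_2-\sigma^2\hat M_4)=0,\qquad
\det(\hat M_1-\lambda\hat M_2,\ \hat M_3-\lambda\hat M_4)=0.
$$

These are quadratic equations in $\sigma^2$ and in $\lambda$. The three determinants are the limits of the constant and leading coefficients of the first, and of the leading coefficient of the second. For $\hat M$ near $M$, the quantities $1/\sigma^2$, $\sigma^2$ and $|\lambda|$ are therefore bounded over all zeros.

#### 2.3.2 Identification by a Rank Condition

Xu (2025) suggests checking identification with three moments. Add the row $k=3$ to $Q$, and suppose in place of (iii) that the last three columns of $\mathbb E^\dagger[\hat M]$ converge to a nonsingular matrix. The first column then converges by Lemma 1, and $\hat M\to_pM$ by Proposition 1. Solving the three sample equations linearly for $(\lambda,\sigma^2,\lambda\sigma^2)$ gives a consistent estimator $\check\theta$.

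Among the minimizers of the two-moment objective, now choose the one nearest to $\check\theta$. It is at least as near as the consistent zero given by the implicit function theorem in Appendix A, so it is consistent. The rest of the proof is unchanged.

#### 2.3.3 Triangular Arrays and Probability Limits

The proof uses the nesting of the samples only to obtain

$$
\frac1n\max_{b\le n}\mathbb E^\dagger[q(W_b)]\to0 \tag{2.4}
$$

for the nine polynomials above. Theorem 1 thus holds for any triangular array that satisfies (2.4). For unrestricted arrays it is false, by Example 2 in Appendix B.

One may also treat the conditioning variables as random and let the averages in (ii) and (iii) converge in probability to constants. Suppose the average of $\mathbb E^\dagger[q(W_b)]$ tends in probability to $L$, and cut $\{1,\dots,n\}$ into $J$ consecutive blocks of nearly equal length. Each block sum, divided by $n$, tends in probability to $L/J$. No term exceeds its block sum and $J$ is arbitrary, so (2.4) holds in probability.

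Every subsequence then has a further subsequence along which (2.4) and the limits defining $M$ and $V$ hold almost surely. Along it the proof applies conditionally, and dominated convergence removes the conditioning.

## 3 Conclusion

The limit theory of Xu's estimator rests on two features of the model. The fixed effects move the latent mean of a triplet within a plane, so integration by parts perpendicular to that plane gives valid moments. These moments are polynomials, so convergence of their average variances already implies Lyapunov's condition. No separate bound on worker heterogeneity is required.

## Appendix A: Proofs of Results

I use Lyapunov's theorem in the following form (Billingsley, 1995, Theorems 27.3 and 29.4). Let $\xi_1,\dots,\xi_n$ be independent centered random vectors, possibly depending on $n$. If $n^{-1}\sum_b\operatorname{Var}(\xi_b)\to V$ and $n^{-2}\sum_b\mathbb E|\xi_b|^4\to0$, then $n^{-1/2}\sum_b\xi_b\Rightarrow N(0,V)$.

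**Proof of Lemma 1:** Since $\sigma_0^2\nabla f_b=-(w-\mu_b)f_b$ and $v_{\lambda_0}'\mu_b=0$, equation (2.2) gives

$$
m_k(\theta_0,w)\,f_b(w)=-\sigma_0^2\,v_{\lambda_0}'\nabla\big(P^kf_b\big).
$$

Each partial derivative on the right integrates to zero over $[0,\infty)^3$, because $P^kf_b$ vanishes on the boundary and has Gaussian decay. $\square$

**Proof of Proposition 1:** Take a coordinate of $W_b$, with latent mean $a$. Write it as $\max(a,0)+sT$, choosing $s>0$ so that the density of $T$ falls by the factor $e$ between $0$ and $1$. On its support, this density is proportional to

$$
\exp\big(-\beta t-(1-\beta)t^2\big).
$$

If $a\ge0$, then $\beta=0$ and the support contains $[0,\infty)$. If $a<0$, then $0<\beta<1$ and the support equals $[0,\infty)$. In both cases the displayed function, set to zero off the support, lies between $e^{-1}\mathbf 1_{[0,1]}(t)$ and $e^{1-|t|}$. Its integral thus lies between $e^{-1}$ and $2e$. The three rescaled coordinates are independent, so their joint density lies between $c^{-1}\mathbf 1_{[0,1]^3}(t)$ and $ce^{-|t|}$, where $c=(2e^2)^3$.

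In the rescaled coordinates, $q$ becomes a polynomial $r_b$ of the same degree. Put $\bar q_b=\mathbb E^\dagger[q(W_b)]$. All norms on the finite-dimensional space of polynomials of degree at most $\deg q$ are equivalent. Hence, for some $K$ depending only on $\deg q$,

$$
\mathbb E^\dagger[q(W_b)^2]\le c\int_{\mathbb R^3}r_b^2\,e^{-|t|}\,dt\le cK\left(\int_{[0,1]^3}|r_b|\,dt\right)^2\le c^3K\,\bar q_b^{\,2}.
$$

The averages of the $\bar q_b\ge0$ converge, so $\bar q_n/n\to0$ and therefore $\max_{b\le n}\bar q_b/n\to0$. It follows that

$$
\frac1{n^2}\sum_{b\le n}\bar q_b^{\,2}\le\left(\frac1n\max_{b\le n}\bar q_b\right)\left(\frac1n\sum_{b\le n}\bar q_b\right)\to0.\qquad\square
$$

**Proof of Theorem 1:** By (2.3), $\hat g=\hat Mh$ with $\hat M=n^{-1}\sum_{b\le n}Q(W_b)$. The vectors $h(\theta)$ span $\mathbb R^4$, so the existence of $g$ means that $\mathbb E^\dagger[\hat M]$ has a limit $M$. Then $g=Mh$ and $G=M\,\partial_\theta h(\theta_0)$. By Lemma 1, $g(\theta_0)=0$ and $n^{-1}\sum_{b\le n}\mathbb E^\dagger|m(\theta_0,W_b)|^2\to\operatorname{tr}V$.

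Apply Proposition 1 to the entries of $Q$ and to $|m(\theta_0,\cdot)|^2$. Chebyshev's inequality and Lyapunov's theorem give, respectively,

$$
\hat M\to_pM,\qquad\sqrt n\,\hat g(\theta_0)\Longrightarrow N(0,V). \tag{A.1}
$$

For consistency, take any nonrandom matrices $A_n\to M$. Since $G$ is nonsingular, the implicit function theorem gives zeros $\tilde\theta_n\to\theta_0$ of $A_nh$ for large $n$. The minimizers of $|A_nh|^2$ are therefore exactly the zeros of $A_nh$. The sublevel sets of $\kappa$ are compact in $\Theta$, so the selected zero $\theta_n$ exists. It stays in a compact set, because $\kappa(\theta_n)\le\kappa(\tilde\theta_n)$. Each of its limit points is a zero of $g$, so $\theta_n\to\theta_0$ by (iii). As $A_n\to M$ was arbitrary and $\hat M\to_pM$, it follows that $\hat\theta\to_p\theta_0$, and that $\hat g(\hat\theta)=0$ with probability tending to one.

On that event,

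$$
0=\hat g(\theta_0)+\bar G\,(\hat\theta-\theta_0),\qquad
\bar G=\hat M\int_0^1\partial_\theta h\big(\theta_0+u(\hat\theta-\theta_0)\big)\,du\to_pG.
$$

By (A.1) and Slutsky's lemma, $\sqrt n(\hat\theta-\theta_0)$ converges to a centered normal law with covariance $G^{-1}V(G^{-1})'=(G'V^{-1}G)^{-1}$. $\square$

## Appendix B: Two Examples

**Example 1 (An arbitrary minimizer can be inconsistent).** Let $\sigma_0=1$, and give every triplet the fixed effects $(0,a)$ with $a>0$, so that the triplets are i.i.d. For an $N(t,1)$ variable $X$ conditioned to be non-negative, define

$$
s_k(t)=\frac{k\,\mathbb E[X^{k-1}]}{\mathbb E[X^k]},\qquad
\rho(t)=\frac{s_2(t)}{s_1(t)}=\frac{2(\mathbb E X)^2}{\mathbb E[X^2]}.
$$

These functions are positive and continuous, and $\rho(0)=4/\pi$. As $t\to\infty$, $s_k(t)\to0$ and $\rho(t)\to2$. Fix $t_1>0$ with $\rho(t_1)>3/2$, and put $S_k=s_k(0)+s_k(a)$.

The ratio $S_2/S_1$ is a weighted average of $\rho(0)$ and $\rho(a)$, and for large $a$ it lies in $(4/\pi,3/2)$. It therefore equals $\rho(t)$ for some $t\in(0,t_1)$. Set $\lambda_0=t/a$ and $\gamma=s_1(t)/S_1=s_2(t)/S_2$. As $a\to\infty$, $\lambda_0$ tends to zero while $\gamma$ stays away from zero. Fix a large $a$ with $\gamma>\lambda_0$.

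Let $p_k=\mathbb E^\dagger[P^k]$. The $k$th entries of $M_3$ and $M_4$ are $p_ks_k(t)$ and $p_kS_k$, so $M_3=\gamma M_4$. Integration by parts in the direction $(1,1,0)'$ shows that the $k$th entry of $M_2$ is $p_k(a+S_k)$. Hence

$$
\Delta:=\det(M_2,M_4)=a\,p_1p_2\,(S_2-S_1)>0.
$$

Using $g(\theta_0)=0$ to eliminate $M_1$,

$$
g(\theta)=(\lambda_0-\lambda)M_2+\big[\sigma^2(\lambda-\gamma)-(\lambda_0-\gamma)\big]M_4.
$$

This vanishes only at $\theta_0$, and $G=\big(M_4-M_2,\ 2(\lambda_0-\gamma)M_4\big)$ is nonsingular. So is $V$, because $m_1$ and $m_2$ are nonconstant polynomials of different degrees. All the hypotheses of Theorem 1 hold.

Now consider the quadratic $D(\tau)=\det(\hat M_1-\tau\hat M_3,\ \hat M_2-\tau\hat M_4)$. Its coefficients converge in probability to those of $\Delta(\gamma-\lambda_0)(\tau-1)$. Its leading coefficient equals $\det(\hat M_3-\gamma\hat M_4,\hat M_4)$. Multiplied by $\sqrt n$, this coefficient has a centered normal limit, which is nondegenerate because the polynomial $\det(Q_3-\gamma Q_4,M_4)$ is not constant.

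The leading coefficient is thus negative with probability tending to $1/2$. On that event, apart from a set of vanishing probability, $D$ has a root $\hat\tau$ that diverges to $+\infty$, and $\hat M_2-\hat\tau\hat M_4\ne0$ because $\Delta\ne0$. Then $\hat M_1-\hat\tau\hat M_3=\lambda(\hat M_2-\hat\tau\hat M_4)$ for some real $\lambda$. The point $(\lambda,\sqrt{\hat\tau})$ is a zero of $\hat g$, and hence a global minimizer that diverges.

**Example 2 (Normality can fail for unrestricted arrays).** In the design of Example 1, change the fixed effects of the first triplet of the $n$th sample to $(n^{1/8},0)$. For this triplet, $y$ is half-normal. The variables $x-n^{1/8}$ and $z-\lambda_0n^{1/8}$ converge, in law and with all moments, to independent standard normal variables $U_1$ and $U_3$ that are independent of $y$.

The entries of $Q(W_1)$ have means of order at most $n^{5/8}$. Hence $g$ and $G$ are unchanged, and $\hat M\to_pM$ still holds. However, $n^{-1/2}m(\theta_0,W_1)$ converges, in law and with all moments, to $(0,\xi)'$, where

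$$
\xi=\lambda_0^2\big[y^2(U_3-\lambda_0U_1-\lambda_0y)+2\lambda_0y\big].
$$

Conditions (i)–(iii) hold with $V=V_0+\operatorname{diag}(0,\operatorname{Var}\xi)$, where $V_0$ is the variance matrix of Example 1. The last two paragraphs of the proof of Theorem 1 give

$$
\sqrt n\,(\hat\theta-\theta_0)\Longrightarrow-G^{-1}\big(Z+(0,\xi)'\big),
$$

with $Z\sim N(0,V_0)$ independent of $\xi$. The cubic term in $y$ makes $\mathbb E[e^{-\xi}]$ infinite, so this limit is not normal.
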